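# R-Superlinear Convergence of the Newton Method for Smooth Reformulations of Strongly Regular Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every smooth complementarity function turns a solution violating strict complementarity into a singular solution of the resulting system of equations. We ask how fast the Newton method can be if this function is chosen in the best way, once for all problems. We consider strongly regular solutions of problems with Lipschitzian derivatives, and the full-step Newton method with a fixed rule for vanishing rows. We prove that an infinitely differentiable complementarity function giving the eventual error bound $\exp(-\lambda_k)$, $\lambda_k\ge1$, from all starting points near every such solution exists if and only if $\lambda_k^{1/k}\to1$. In particular, smoothness does not force linear convergence. For $C^m$ complementarity functions, $m\ge2$, and a fixed positive number of degenerate indices, the best R-order that can be guaranteed is $1+\Theta(1/m)$.

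**Keywords:** complementarity problem, smooth complementarity function, degenerate solution, strong regularity, Newton method, R-order of convergence

## 1. INTRODUCTION

For a mapping $F:\mathbb R^p\to\mathbb R^p$, the nonlinear complementarity problem (NCP) asks for a point $u$ with
$$u\ge0,\quad F(u)\ge0,\quad\langle u,F(u)\rangle=0.\tag{1.1}$$
We write $\|\cdot\|$ and $|\cdot|$ for the Euclidean norms in $\mathbb R^p$ and $\mathbb R^2$, and put
$$Z=\{(a,b)\in\mathbb R^2_+\mid ab=0\},\qquad z_i(u)=(u_i,F_i(u)).$$
A complementarity function is any $\psi:\mathbb R^2\to\mathbb R$ whose zero set is $Z$. It converts (1.1) into the system
$$\Phi(u)=0,\qquad\Phi_i(u)=\psi(z_i(u)),\quad i=1,\ldots,p.\tag{1.2}$$

If $\psi$ is differentiable, then $\psi'(0)=0$. Hence $\Phi'(\bar u)$ is singular at every solution $\bar u$ for which the set of degenerate indices $I_0=\{i\mid z_i(\bar u)=0\}$ is nonempty. Izmailov, Uskov and Yan [8] compare, at such solutions, the semismooth Newton method with the Newton method for
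$$\psi(a,b)=2ab-(\min\{0,a+b\})^2.\tag{1.3}$$
They find the latter slow unless it is supplemented by extrapolation, and they note that no other smooth function would remove the singularity.

Would every other smooth function also be slow? We show that the answer is no. A single $C^\infty$ complementarity function makes the Newton method R-superlinearly convergent from a full neighborhood of every strongly regular solution of every NCP with a Lipschitzian derivative. We also determine exactly which rates can be guaranteed in this way.

Section 2 describes the method, recalls earlier work, states the main theorems and proves their negative parts. Section 3 introduces auxiliary homogeneous complementarity functions. These are assembled into a smooth function in Section 4, and Section 5 contains the convergence analysis.

## 2. NEWTON METHOD FOR SMOOTH REFORMULATIONS

The Newton equation for (1.2) is
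$$\Phi(u^k)+\Phi'(u^k)v=0.\tag{2.1}$$
If $z_i(u^k)=0$, its $i$th row reads $0=0$ for every smooth $\psi$, so a selection rule is needed.

**Algorithm 2.1:**
Choose $u^0\in\mathbb R^p$. For $k=0,1,\ldots$, do the following.

1. Find a solution $v^k$ of (2.1) such that $v_i^k=0$ whenever $z_i(u^k)=0$.
2. Put $u^{k+1}=u^k+v^k$.

Our standing assumption is:

**(A)** $\bar u$ is a strongly regular solution of (1.1), and $F$ has a Lipschitz-continuous derivative near $\bar u$.

With $I_+=\{i\mid\bar u_i>0\}$, strong regularity means that the principal submatrix of $F'(\bar u)$ indexed by $I_+$ is nonsingular, and its Schur complement in the principal submatrix indexed by $I_+\cup I_0$ is a P-matrix [10]. We put $p_0=|I_0|$. The R-order of a sequence converging to $\bar u$ is $\liminf_k(\log(1/\|u^k-\bar u\|))^{1/k}$.

Under (A), the semismooth Newton method for the Fischer–Burmeister function converges quadratically [2, 7]. For smooth reformulations with $p_0\ge1$, the available theory descends from Griewank's analysis of singular equations [4, 5]. Oberlin and Wright [9] extended it to cover (1.3). Under 2-regularity assumptions they obtained linear convergence from starlike domains, and faster linear convergence by overrelaxation. Fischer, Izmailov and Jelitte [3] established linear convergence for a wider class of methods, and acceptance of the full step. Izmailov and Solodov [6] obtained superlinear convergence by using the structure of the singularity to modify the system being solved. We know of no earlier superlinear convergence result for (2.1) itself, with a smooth $\psi$, that covers all solutions satisfying (A).

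There is a reason to expect none: the familiar factor $1/2$ cannot be improved for single steps.

**Proposition 2.1:**
*Let $\psi$ be a complementarity function with a locally Lipschitzian gradient, and let $F$ be $C^1$ near a solution $\bar u$ with $p_0\ge1$. Suppose that at every $u$ near $\bar u$ the Newton equation has a solution $v$ with $\|u+v-\bar u\|\le q\|u-\bar u\|$. Then $q\ge1/2$.*

*Proof*
Let $q<1$ and $i\in I_0$, and let $\mu(t)$ be the maximum of $|\Phi_i|$ over the ball $\|u-\bar u\|\le t$. This function is Lipschitzian and $O(t^2)$. It is positive for $t>0$, since $\Phi_i(u)\ne0$ when $u_i<0$. Moving from a maximizer $u$ to $u+sv$ gives
$$\mu(t-s(1-q)t)\ge(1-s)\mu(t)+o(s)\quad\text{as }s\downarrow0.$$
Thus $(1-q)t\mu'(t)\le\mu(t)$ almost everywhere, and $\mu(t)\ge ct^{1/(1-q)}$ for small $t$, with $c>0$. Hence $q\ge1/2$. □

Nevertheless, slow steps can be made rare along every Newton sequence.

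**Theorem 2.1:**
*For a sequence of reals $\lambda_k\ge1$, the following are equivalent.*

(i) *There is a $C^\infty$ complementarity function with the following property. For every $p$, all $F$ and $\bar u$ satisfying* (A)*, and every $u^0$ close enough to $\bar u$, Algorithm 2.1 uniquely defines a sequence $\{u^k\}$, and $\|u^k-\bar u\|\le\exp(-\lambda_k)$ for all large $k$.*

(ii) $\lambda_k^{1/k}\to1$.

For example, $\lambda_k=\exp(k/\log(k+2))$ is attainable, while $\lambda_k=1.001^k$ is not. Finite smoothness permits an order greater than one.

**Theorem 2.2:**
*There is an absolute constant $c>0$ such that, for each integer $m\ge2$, some $C^m$ complementarity function has the following property. Under* (A) *with $p_0\ge1$, for every $u^0$ close enough to $\bar u$, Algorithm 2.1 uniquely defines a sequence converging to $\bar u$ with R-order at least $1+c/(mp_0^2)$.*

*No $C^m$ complementarity function guarantees an R-order greater than $m/(m-1)$ from all nearby starting points, even for $F(u)=u$.*

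For the functions we construct, $\Phi'(u)$ is nonsingular at every $u$ near $\bar u$ at which no $z_i(u)$ vanishes. In particular, convergence is quadratic when $p_0=0$.

For $F(u)=u$ the iteration decouples. The implication (i)⇒(ii) and the last assertion of Theorem 2.2 therefore follow from the next statement.

**Proposition 2.2:**
*Let $p=1$ and $F(u)=u$. Let $\psi$ be a $C^2$ complementarity function for which* (2.1) *is solvable at all points near $0$. Then there are arbitrarily small $u^0>0$ whose Newton sequences are positive and satisfy*
$$\log(1/u^k)=O\big((m/(m-1))^k\big)$$
*for every $m\ge2$ such that $\psi\in C^m$.*

*Proof*
Changing the sign of $\psi$ if needed, we have $\Phi>0$ and $\Phi'>0$ on some $(0,\delta]$, $\delta\le1$. The Newton map $N(t)=t-\Phi(t)/\Phi'(t)<t$ is continuous there. If $\Phi$ has a nonzero derivative at $0$, and the lowest order of such a derivative is $\nu$ with $\psi\in C^\nu$, then $N(t)/t\to1-1/\nu\ge1/2$ and we are done. Otherwise, redefining $\Phi$ as zero for $t<0$ preserves each smoothness class $C^m$ to which $\psi$ belongs.

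The map $N$ takes positive values arbitrarily close to $0$. Indeed, otherwise $\Phi(t)/t$ would be nonincreasing near $0$, contrary to $\Phi'(0)=0$. For small $t_0>0$ we can therefore define $t_{k+1}=\max_{(0,t_k]}N\in(0,t_k)$. This maximum is attained in $[t_{k+1},t_k]$, and $N(t_{k+1})\le t_{k+2}$. Hence $N([t_{k+1},t_k])\supset[t_{k+2},t_{k+1}]$. By compactness, some Newton sequence has $u^k\in[t_{k+1},t_k]$ for all $k$.

On $(t_{k+1},t_k]$ we have $N\le t_{k+1}$, so $\Phi(t)/(t-t_{k+1})$ is nonincreasing. Together with monotonicity of $\Phi$, this gives the first inequality in
$$\eta\,\Phi(t_k)\le\Phi(t_{k+1}+\eta)\le2^m\Phi(t_{k+1})+C\eta^m,\qquad0<\eta\le\delta-t_0.$$
The second follows by bounding the $m$th backward difference with step $\eta$ at $t_{k+1}+\eta$. For large $k$ we may take $\eta=(\Phi(t_k)/(2C))^{1/(m-1)}$. This yields $\Phi(t_{k+1})\ge c\,\Phi(t_k)^{m/(m-1)}$ with $c>0$. Since $u^k\ge t_{k+1}\ge\Phi(t_{k+1})$ for large $k$, the claim follows. □

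## 3. HOMOGENEOUS COMPLEMENTARITY FUNCTIONS

Multiplying a complementarity function by a locally constant factor does not change the Newton step. We will make a nonsmooth function smooth by means of a factor that is almost constant except in thin layers, where it drops steeply.

Some components of an iterate may fall into a layer and be held there by the motion of the others. The others may in turn cycle, as they can for the function $\min$ on P-matrix problems [1]. To exclude this, we construct a homogeneous complementarity function $\varphi$ together with a Lyapunov function $\Lambda$. The layers will follow level curves of $\Lambda$.

Let $K=\{(a,b)\mid a/2\le b\le2a\}$. Fix an even convex $\zeta\in C^\infty(\mathbb R)$ with $\zeta(t)=|t|$ for $|t|\ge1/3$. On $\mathbb R^2_+$ put
$$M(a,b)=\frac{a+b}2\left(1-\zeta\Big(\frac{a-b}{a+b}\Big)\right),\qquad M(0)=0.$$
This function is concave and positively homogeneous. It does not exceed $\min\{a,b\}$ and equals it outside $K$. On $K$ we have $M(z)\ge|z|/3$. Away from the origin, $M'\ge0$ and $1/3\le|M'|\le1$. Let $\widehat M(z)=M(\pm z)$ on $\pm\mathbb R^2_+$, and $\widehat M=0$ elsewhere.

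Let $d$ be a large parameter. We need a smooth function $\omega$ on $[0,\infty)$ such that
$$\omega(\tau)=\tau\ \text{ near }0,\qquad\omega(\tau)=\tau-1\ \text{ for }\tau\ge1+d^{-3},\qquad0<\omega'\le1,$$
and $\beta=\omega/\omega'$ is nondecreasing.

To obtain it, consider smooth nondecreasing functions $B$ with $B(t)\ge t$, and with equality near $0$ and for $t\ge d^{-3}$. They form a convex set, on which $\int_0^\infty(B(t)/t-1)\,dt$ takes the value $0$ and arbitrarily large values. Choose $B$ making this integral equal to $1$, and let $\omega$ be the inverse of $t\mapsto\int_0^tB(s)s^{-1}ds$. Then $\beta=B(\omega)$, the function $\log\omega$ is concave, and
$$\tau-1\le\omega\le\tau,\qquad\omega\le\beta\le\max\{d^{-3},\omega\}.\tag{3.1}$$
Define $g$ by $g'/g=1/\omega$ and $g(\tau)=\tau-1$ for $\tau\ge1+d^{-3}$. Near zero, $g(\tau)=c_d\tau$ with $c_d>0$.

For $z=(a,b)$ with $a>b$, we use the coordinates $x=a-b$ and $\tau=-b/x$. Define $\varphi$, $\Lambda$ and $\gamma$ by the following table and by symmetry in $a$ and $b$.

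| Region | $\varphi$ | $\Lambda$ | $\gamma$ |
|---|---|---|---|
| $\mathbb R^2_+$ | $c_dM(z)$ | $M(z)$ | $1$ |
| $a>b,\ 0<\tau<2$ | $-xg(\tau)$ | $x\omega(\tau)$ | $\omega'(\tau)$ |
| $-K$ | $-M(-z)$ | $M(-z)$ | $1$ |

Both $\varphi$ and $\Lambda$ are positively homogeneous, with zero set $Z$. The functions $\varphi$ and $\gamma$ are smooth off the origin, and $\Lambda$ is smooth off $Z$. In the second region,
$$\varphi'=g'\cdot(\tau-\omega,\,1-\tau+\omega),\qquad-\Lambda'=\omega'\cdot(\tau-\beta,\,1-\tau+\beta).\tag{3.2}$$
Consequently, $\Lambda$ is 2-Lipschitzian, the vector $\varphi\Lambda'$ makes an angle at most $d^{-3}$ with $\mathbb R^2_+$, and
$$\varphi'\in\mathbb R^2_+\setminus\{0\},\qquad|\varphi|\le3\Lambda|\varphi'|,\qquad\Lambda(z)\le\max\{\widehat M(z),\,2d^{-3}|z|\}.\tag{3.3}$$

For $z\ne0$ and $D\ge0$, consider the line of points $y$ such that
$$\varphi(z)+\Big\langle\varphi'(z)+D\frac{\varphi(z)}{\Lambda(z)}\Lambda'(z),\,y-z\Big\rangle=0.\tag{3.4}$$
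For $z\in Z$ we take $D=0$ and omit the corresponding term. Equation (3.4) is the Newton equation for $\varphi$ multiplied by a positive nondecreasing function of $\Lambda$.

For $z\notin Z$, put $\ell=-\langle\Lambda'(z),y-z\rangle/\Lambda(z)$. Then
$$\big|(1/\gamma(z)+D)\ell-1\big|\le\frac{4|y-z|}{\gamma(z)|z|}.\tag{3.5}$$
In the first and third regions the left side vanishes. In the second, use $x\ge|z|/\sqrt5$ and
$$(\log|\varphi|)'=\gamma^{-1}(\log\Lambda)'-(\gamma^{-1}-1)(\log x)'.$$

**Lemma 3.1:**
*Let $d$ be large enough and $R>0$. Suppose that* (3.4) *holds, $\Lambda(z)\le R$, and $|y-z|\le dR$. Then:*

(a) $\Lambda(y)\le\Lambda(z)+R/6$.

(b) *If $D=0$, then $\Lambda(y)\le Re^{-\gamma(z)/2}$.*

(c) *If $\Lambda(z)=R$ and $\Lambda(y)\ge(1-t)R$ with $t\in[0,1/4]$, then*
$$\Lambda(y)\le Re^{\gamma(y)/8},\qquad|\langle\Lambda'(z),y-z\rangle|\le d^{-1}|\Lambda'(z)|\,|y-z|+3tR.$$

*Proof*
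By symmetry, assume $a\ge b$. Call $z$ a core point unless $0<\tau<1+d^{-3}$. At a core point, (3.4) reads $\langle M'(\pm z),\pm y\rangle=\rho\Lambda(z)$, where $\rho=D/(1+D)$. Concavity, homogeneity and monotonicity of $M$ then give $\widehat M(y)\le\rho\Lambda(z)$.

For $0<\tau<2$, Euler's identity and (3.2) turn (3.4) into
$$\langle(\tau-\omega,1-\tau+\omega),y\rangle+D\omega'\big(\langle(\tau-\beta,1-\tau+\beta),y\rangle+\beta x\big)=0.\tag{3.6}$$

*Case 1: $|z|\le d^2R$.* Here $|y|\le2d^2R$, so (3.3) gives $\Lambda(y)\le\max\{\widehat M(y),4R/d\}$. At a core point this proves (a) and (b). Under the hypotheses of (c) it gives $\Lambda(y)\le R$ and $\ell=1-\rho\le t$, which suffices.

At any other point, (3.6) gives $|\alpha y_1+(1-\alpha)y_2|\le d^{-3}x$ for some $\alpha\in[-d^{-3},1]$. Hence $\widehat M(y)\le d^{-3}(x+|y|)\le4R/d$. Thus (a) and (b) hold, and (c) is vacuous.

*Case 2: $|z|>d^2R$.* Then $z\notin\pm K$, so $x\ge|z|/\sqrt5$. Write $y_1-y_2=(1+\chi)x$. We have
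$$|\chi|\le4|y-z|/|z|\le4dR/|z|\le4/d.$$
If $b\ge0$, then $y_1>y_2=\rho b\ge0$. So $\Lambda(y)\le\rho\Lambda(z)$, and we conclude as for a core point in Case 1.

Let $b<0$, and let $\tilde\tau$ be the $\tau$-coordinate of $y$. By (3.6), $\tilde\tau$ is a convex combination of
$$\tau-\omega\quad\text{and}\quad\tau-\beta\chi/(1+\chi),\tag{3.7}$$
and it equals the first of these if $D=0$. Thus $-2\beta|\chi|\le\tilde\tau\le\tau+2\beta|\chi|$. Moreover, $\Lambda(y)\le(1+\chi)x\omega(\tilde\tau)$ if $\tilde\tau\ge0$, and $\Lambda(y)\le(1+\chi)x|\tilde\tau|$ otherwise. Since $\beta\le3/d^2$ by (3.1), we obtain
$$\Lambda(y)\le(1+\chi)\big(\Lambda(z)+2\beta x|\chi|\big)\le\Lambda(z)+O(R/d).$$
This proves (a), and also (b) when $\Lambda(z)\le R/3$.

Suppose now that $\Lambda(z)\ge R/3$. By (3.1),
$$\gamma(z)\ge\min\{1,d^3\omega\}\ge d^2R/|z|,\qquad\text{so}\qquad|\chi|\le4\gamma(z)/d.\tag{3.8}$$
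Hence the first number in (3.7) is the smaller one. It follows that $\tilde\tau\ge0$ and that $\ell=-\chi-(1+\chi)(\tilde\tau-\tau)/\beta$ is nonnegative. Concavity of $\log\omega$ gives
$$\Lambda(y)\le\Lambda(z)\exp\Big(\chi+\frac{\tilde\tau-\tau}\beta\Big)=\Lambda(z)\exp\frac{\chi^2-\ell}{1+\chi}.\tag{3.9}$$
For $D=0$ the exponent is $\chi-\gamma(z)$, which proves (b).

In (c), the argument for (3.8) also gives $\gamma(y)\ge d^2R/|z|$. Hence $2\chi^2\le32\gamma(y)/d^2$, and (3.9) proves the first estimate. Finally, (3.9) implies $\ell\le\chi^2+3t$. The second estimate follows because $R\chi^2\le16d^{-3}\gamma(z)|y-z|$ and $|\Lambda'(z)|\ge\gamma(z)/\sqrt2$. □

## 4. SMOOTH COMPLEMENTARITY FUNCTION

Below, $n\ge n_0$ with $n_0$ large. The construction depends on a nonincreasing sequence $\{\varepsilon_n\}$ with $1/n\le\varepsilon_n\le1/10$. Put
$$r_n=\exp(-\exp2^n),\qquad\xi_n=r_n^{1/8},\qquad f_n=r_{n+1}^{1/2}.$$
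Note that $\log(1/r_{n+1})=\log^2(1/r_n)$. Fix a nondecreasing $\theta\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

Let $\varphi_n,\Lambda_n,\gamma_n$ be the functions of Section 3 for $d=d_n$. We take $d_n$ large enough for Lemma 3.1, and let $d_n\to\infty$ so slowly that the following hold:

- $\gamma_n$, $|\varphi_n'|$ and $|\Lambda_n'|$ are at least $1/n$, and $\Lambda_n\ge\operatorname{dist}(\cdot,Z)/n$.
- On the unit circle, the derivatives of $\varphi_n,\gamma_n$ and (off $Z$) $\Lambda_n$ of orders up to $d_n$ are bounded by $n$.
- Where $\operatorname{dist}(z,Z)\le|z|/n$, we have $\Lambda_n(z)=\operatorname{dist}(z,Z)$, and $\varphi_n$ is a constant multiple of $\min\{a,b\}$.

From now on, $\varphi$ denotes the following combination of the $\varphi_n$. On the annulus $A_n=\{e^{-n^4}f_n\le|z|\le f_n\}$ put
$$\varphi=\vartheta\varphi_n+(1-\vartheta)\varphi_{n+1},\qquad\vartheta=\theta\big(1+n^{-4}\log(|z|/f_n)\big).$$
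Put $\varphi=\varphi_n$ between $A_n$ and $A_{n-1}$, $\varphi=\varphi_{n_0}$ for $|z|\ge f_{n_0}$, and $\varphi(0)=0$.

Next we construct the profile of the layers. Let $s_0=r_{n_0}$, and let $s_{j+1}=s_j^{1+\varepsilon_n}$ when $r_{n+1}<s_j\le r_n$. Put
$$\mu_j=s_j^{3/2},\qquad h_0=1,\qquad h_{j+1}=4h_j\mu_j/s_{j+1}.$$
Then $4\mu_j\le s_{j+1}\le s_j/4$ and $s_j\le h_{j+1}/h_j\le s_j^{1/3}$. Define a convex function $H$ on $(-\infty,s_0]$ by $H(s)=0$ for $s\le0$ and
$$H'(s)=h_{j+1}+(h_j-h_{j+1})\,\theta\big((s-s_{j+1})/\mu_j\big),\qquad s_{j+1}\le s\le s_j.$$

Since $H'=h_j$ on $[s_j/2,s_j]$, we have $H(s_j)\ge h_js_j/2$. Using this for $j+1$ gives $H(s_j)\ge h_j(s_j-s_{j+1}+\mu_j)$. By convexity, $s-H(s)/H'(s)$ is nondecreasing. Therefore
$$H(s)/H'(s)\ge s-s_{j+1}+\mu_j\qquad\text{for }0<s\le s_j.\tag{4.1}$$
In particular, $H(s)/H'(s)\ge s^{3/2}$.

For $s\in(s_{j+1},s_j]$ we also have $H(s)\ge h_{j+1}s_{j+1}/2\ge s^{j+3}$ and $j\le\log_4(1/s)$. Hence $H(s)\ge\exp(-\log^2(1/s))$, and $H(\xi_n/2)\ge r_{n+1}$.

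Finally, with $\kappa(z)=e^{-1/|z|}$ and $\kappa(0)=0$, define
$$H_n(s)=\int_0^sH'(t)\big(1-\theta(t/\xi_n)\big)\,dt,$$
$$w=\kappa+\sum_{n>n_0}H_n(\Lambda_n/r_n-1),\qquad\psi=\varphi w.\tag{4.2}$$
The integrand is taken to be zero for $t\ge\xi_n$. Monotonicity of $\theta$ gives $H_n/H_n'\ge H/H'$ on $(0,\xi_n)$. The gradient of the $n$th summand vanishes outside the layer
$$S_n=\{z\mid r_n<\Lambda_n(z)<r_n(1+\xi_n)\}.$$
On $S_n$ we have $r_n/2\le\operatorname{dist}(z,Z)\le2nr_n$, so the layers are disjoint.

**Lemma 4.1:**
*The function $\psi$ is a complementarity function. If $m\ge2$ and $\varepsilon_n\le1/(100m)$ for all large $n$, then $\psi\in C^m$, and $\psi'\ne0$ on $Z\setminus\{0\}$.*

*Proof*
The first claim holds because $w>0$ off the origin.

Telescoping gives $\log(1/s_j)\le O(1)+(100m)^{-1}\sum_{i<j}\log(1/s_i)$, so $h_j=O(s_j^{33m})$. On $[s_{j+1},s_j]$, the derivatives of $H$ of orders up to $m$ are thus $O(h_j\mu_j^{-m})=O(s^{28m})$. Hence $H_n\in C^m$, with these derivatives bounded by $O(\xi_n^{27m})$.

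Since $|z|\ge r_n/2$ on $S_n$, the $n$th summand in (4.2) has $C^m$ norm $O(\xi_n^{27m}(n/r_n)^m)$. This is summable. So $w\in C^m$, and its derivatives of order $l\le m$ are $o(|z|^{m-l})$ at the origin. The derivatives of $\varphi$ of order $l$ are $O(|z|^{-l})$ there. The Leibniz rule now gives $\psi\in C^m$.

On $Z\setminus\{0\}$, $\psi'$ is a positive combination of gradients $\varphi_n'$, and is nonzero by (3.3). □

Assume from now on that Lemma 4.1 applies with $m=2$. Define the Newton line and its unit normal by
$$\mathcal L(z)=\{y\mid\psi(z)+\langle\psi'(z),y-z\rangle=0\},\qquad\nu(z)=\psi'(z)/|\psi'(z)|.$$
In accordance with Algorithm 2.1, put $\mathcal L(0)=\{y\mid y_1=0\}$ and $\nu(0)=(1,0)$.

**Lemma 4.2:**
*For small $z\ne0$ we have $\psi'(z)\ne0$, and $\operatorname{dist}(\nu(z),\mathbb R^2_+)\to0$ as $z\to0$. For large $n$ and $|z|\le r_n^{2/3}$, the following hold.*

(a) $\operatorname{dist}(z,\mathcal L(z))\le6(\Lambda_n(z)+f_n)$.

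(b) *Let $|z|\ge f_n$, $y\in\mathcal L(z)$ and $|y-z|\le1$. Then some $\tilde y$ with $|\tilde y-y|\le f_n$ satisfies* (3.4) *for $\varphi_n$ and $\Lambda_n$. Here $D=0$ if $z\notin S_n$. If $z\in S_n$, then $D=(1+s)H_n'(s)/w(z)$, where $s=\Lambda_n(z)/r_n-1$.*

(c) *If $\Lambda_n(z)\le r_n$, then $\operatorname{dist}(0,\mathcal L(z))=O(nr_{n+1})$, with an additional term $O(n^{-2}|z|)$ when $z\in A_n$.*

*Proof*
Let $z\ne0$, and write $\psi'/w=G+P+Q$ as follows. The vector $G$ is the gradient of $\varphi$ computed with $\vartheta$ frozen, so $G\in\mathbb R^2_+$ and $\langle G,z\rangle=\varphi$. The vector $P=\varphi\,(w-\kappa)'/w$ vanishes outside the layers, and is a nonnegative multiple of $\varphi\Lambda_j'$ on $S_j$. The remainder $Q$ consists of $\varphi\kappa'/w$ and, on $A_j$, of $(\varphi_j-\varphi_{j+1})\vartheta'=O(j^{-3})$.

Let $r_{j+1}\le|z|\le r_j$ with $j$ large. Then $|G|\ge1/(2j+2)$. We claim that $|\varphi\kappa'|/w\le r_{j+3}^{1/2}$. If $\Lambda_{j+3}(z)\ge2r_{j+3}$, this follows from $w\ge r_{j+4}$ and $|\kappa'|\le e^{-1/(2r_j)}$. Otherwise it follows from $|\varphi|=O(j^2r_{j+3})$ and $|\kappa'|/w\le r_{j+1}^{-2}$.

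Consequently, for $|z|\le r_{n-1}$,
$$|Q|\le r_{n+1}|G|\ \text{ off the annuli},\qquad|Q|=O(n^{-2})|G|\ \text{ on them}.\tag{4.3}$$
The angle between $P$ and $\mathbb R^2_+$ tends to zero with $z$. This proves the opening assertions, and shows that $|G+P+Q|\ge\frac12\max\{|G|,|P|\}$ for small $z$.

Thus $\operatorname{dist}(z,\mathcal L(z))\le2|\varphi|/|G|\le2|z|$. For $f_n\le|z|\le r_n^{2/3}$ we have $\varphi=\varphi_n$, so (3.3) completes the proof of (a).

In (b), $z$ lies in no $S_j$ with $j<n$. If it lies in no $S_j$ with $j>n$ either, then deleting $Q$ from the equation of $\mathcal L(z)$ gives (3.4). By (4.3), $y$ is within $2r_{n+1}$ of that line. If $z\in S_j$ with $j>n$, then $\operatorname{dist}(z,Z)\le2jr_j\le|z|/j$. Both $G$ and $P$ are then orthogonal to the nearest coordinate axis, and $y$ is within $O(nr_{n+1})$ of that axis. The axis is the line (3.4) with $D=0$.

For (c), use
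$$\operatorname{dist}(0,\mathcal L(z))=|\langle P+Q,z\rangle|/|G+P+Q|.$$
Only layers with $j>n$ can contain $z$, and there $|\langle P,z\rangle|\le2jr_j|P|$ by Euler's identity. The contribution of $Q$ is bounded by (4.3), since $|z|\le r_{n+1}$ on $A_j$ for $j>n$. □

## 5. LOCAL CONVERGENCE

Let (A) hold, and let $\psi$ be given by (4.2). Consider unit vectors $\nu_i$ such that $\nu_i\in\mathbb R^2_+$ for $i\in I_0$, $\nu_i=(0,1)$ for $i\in I_+$, and $\nu_i=(1,0)$ otherwise.

The equations $\langle\nu_i,z_i'(\bar u)v\rangle=0$, $i=1,\ldots,p$, force $v=0$. Indeed, they imply that the Schur complement $S$ in (A) satisfies $v_i(Sv_{I_0})_i\le0$ for all $i\in I_0$. Since $S$ is a P-matrix, $v_{I_0}=0$, and then $v=0$. By compactness,
$$\|v\|\le C\max_i|\langle\nu_i,z_i'(u)v\rangle|\qquad\forall\,v\in\mathbb R^p,\tag{5.1}$$
uniformly for $u$ near $\bar u$ and for unit vectors $\nu_i$ close enough to vectors of this kind.

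By Lemmas 4.1 and 4.2, we may take $\nu_i=\nu(z_i(u))$. The step of Algorithm 2.1 is therefore uniquely defined near $\bar u$ by
$$y_i^k:=z_i(u^k)+z_i'(u^k)v^k\in\mathcal L(z_i(u^k)),\qquad i=1,\ldots,p.$$
This also proves the nonsingularity claim made after Theorem 2.2.

Taking instead the coordinate vectors that select $\min\{u_i,F_i(u)\}$, and $v=u-\bar u$, we obtain the local error bound
$$\|u-\bar u\|=O\big(\max_i\operatorname{dist}(z_i(u),Z)\big).\tag{5.2}$$

**Lemma 5.1:**
*There is an absolute constant $C_0$ with the following property. Let $p_0\ge1$, let $n$ be large enough (depending on the problem), and let an iterate lie within $n^2r_n$ of $\bar u$. Then, after at least one and at most $C_0p_0^22^n/\varepsilon_n$ steps, an iterate lies within $(n+1)^2r_{n+1}$ of $\bar u$. All intermediate iterates lie within $r_n^{1/2}$ of $\bar u$.*

*Proof*
We drop the subscript $n$ from $r_n,\xi_n,f_n,\varepsilon_n,\Lambda_n,\gamma_n$. Constants in $O(\cdot)$ may depend on the problem, but not on $n$ or the iterates. The symbol $O^*(\cdot)$ allows an additional fixed power of $n$. Put
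$$z_i^k=z_i(u^k),\qquad\Lambda_i^k=\Lambda(z_i^k),\qquad\Delta_k=\|v^k\|,\qquad q=1-1/(4n).$$
Note that $z_i^{k+1}=y_i^k+O(\Delta_k^2)$.

Initially $\max_i\Lambda_i^k\le n^3r$, and Step 1 shows inductively that this bound persists. By (5.2), all iterates are then within $O(n^4r)$ of $\bar u$, and Lemma 4.2 applies to the degenerate indices.

For $i\notin I_0$, the function $\psi$ is $C^2$ with a nonzero gradient at $z_i(\bar u)$, and $\Lambda=\operatorname{dist}(\cdot,Z)$ within $O^*(r)$ of that point. For $z$ in this range, Taylor's formula gives
$$\operatorname{dist}(z,\mathcal L(z_i^k))=O(\Lambda(z)+|z-z_i^k|^2),\qquad\Lambda_i^{k+1}=O(\Delta_k^2).\tag{5.3}$$
By (5.1), (5.3) and Lemma 4.2(a), $\Delta_k=O(\max_i\Lambda_i^k+f)$.

*Step 1: descent to the layer.* Call $i$ a layer index at iteration $k$ if $i\in I_0$ and $z_i^k\in S_n$. For every other index, and $n^2f\le R\le n^3r$, we claim that
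$$\Lambda_i^k\le R,\quad\Delta_k=O(R)\qquad\Longrightarrow\qquad\Lambda_i^{k+1}\le qR.\tag{5.4}$$

For $i\notin I_0$ this follows from (5.3). For $i\in I_0$ with $|z_i^k|\ge f$, Lemmas 4.2(b) and 3.1(b) apply because $d_n\to\infty$. They give $\Lambda_i^{k+1}\le Re^{-1/(2n)}+O(f+R^2)\le qR$. If $|z_i^k|<f$, the Newton line passes within $O(f)$ of the origin, and its normal is $o(1)$-close to $\mathbb R^2_+$. Then $\widehat M(y_i^k)=o(R)$, and (3.3) gives $\Lambda_i^{k+1}=o(R)$.

If $R\ge2r$, then (5.4) also holds for layer indices, by Lemma 3.1(a). Thus $\max_i\Lambda_i^k\le n^3r$ persists. After $O^*(1)$ steps we have, permanently,
$$\max_i\Lambda_i^k\le2r,\qquad\Delta_k=O(r),\qquad\Lambda_i^k\le r\ \text{ for }i\notin I_0.$$

*Step 2: no index returns to the layer.* Call an index low if $\Lambda_i^k\le r$, and high if $\Lambda_i^k\ge r(1+\xi)$. By (5.4), low indices stay low, and no index stays high for more than $4n$ steps.

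Suppose that a layer index becomes high at iteration $k+1$. Apply Lemma 3.1(c), with $R=\Lambda_i^k$ and $t=1/4$, to the point $\tilde y$ of Lemma 4.2(b). Since $|\tilde y-z_i^{k+1}|=O(r^2)$ and $\gamma\ge1/n$, we obtain
$$\Lambda_i^{k+1}\le r\exp(\gamma(z_i^{k+1})/4).$$
Lemma 3.1(b), with $R=\Lambda_i^{k+1}$, now gives $\Lambda_i^{k+2}\le re^{-1/(4n)}+O(r^2)<r$.

After $4n$ further steps, therefore, the set $J$ of layer indices can only shrink. It takes at most $p_0$ nonempty values, and high indices occur only at the first iteration of each period during which $J$ is constant. In Steps 3 and 4 we bound the length of an interval $k_0\le k\le k_1$ on which $J\ne\emptyset$ is constant and all other indices are low.

*Step 3: linear decrease on such an interval.* Put
$$L_k=\max_{i\notin J}\Lambda_i^k,\qquad X_k=\max_{k\le l\le k_1}\ \max_{i\in J}(\Lambda_i^l-r)\le\xi r,$$
where an empty maximum is zero. In (5.1), use the normalized vector $\varphi\Lambda'$ at $z_i^k$ for $i\in J$, and $\nu(z_i^k)$ for the other indices. For $i\in J$ and $k<k_1$, Lemma 3.1(c) gives
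$$|\langle\nu_i,y_i^k-z_i^k\rangle|=O(\Delta_k/d_n)+O^*(X_k+f+\Delta_k^2).$$
For $i\notin J$ the same quantity is $O(L_k+f)$. Hence $\Delta_k=O(L_k)+O^*(X_k+f)$.

Choose a fixed power $N\ge n^2$ of $n$ so that $\Delta_k=O(E_k)$, where
$$E_k=\max\{L_k,\,N(X_k+f)\}\le r.$$
By (5.4), $L_{k+1}\le qE_k$. In particular, $\{E_k\}$ is nonincreasing.

Let $k<k_1$, $E_k\le\xi^{1/2}r$ and $i\in J$. Put $s=\Lambda_i^k/r-1$ and $s^+=\Lambda_i^{k+1}/r-1$. For every $\sigma\in[0,1]$ with $\sigma H_n'(s)\le w(z_i^k)$, we have
$$s^+\le s-\sigma+O^*\big(\sigma^2+(E_k/r)^2+f/r\big).\tag{5.5}$$
Indeed, with $\ell$ computed for $\tilde y$, Taylor's formula gives $s^+=s-(1+s)\ell+O^*((E_k/r)^2+f/r)$. By (3.5) and the formula for $D$,
$$(1+s)\ell\ge\big(1-O^*(E_k/r)\big)\frac{\sigma}{1+n\sigma}.$$

The first consequence of (5.5) is that
$$E_k>\xi_{n+1}^2r\qquad\text{for }k_0\le k<k_1.\tag{5.6}$$
Otherwise $s\le\xi_{n+1}^2$, so $H_n'(s)\le H'(\xi_{n+1}/2)$. The $(n+1)$th summand in (4.2) gives $w(z_i^k)\ge H(\xi_{n+1}/2)$. Thus $\sigma=(\xi_{n+1}/2)^{3/2}$ is admissible. Since $f=\xi_{n+1}^4$, (5.5) gives $s^+<0$, a contradiction.

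The second consequence is that
$$X_{k+2}\le E_k(E_k/r)^\varepsilon\qquad\text{for }k_0\le k\le k_1-2.\tag{5.7}$$
If $E_k>\xi^{1/2}r$, this follows from $X_{k+2}\le\xi r$. Otherwise choose $j$ with $s_{j+1}<E_k/r\le s_j$. At every iteration from $k$ to $k_1-1$, and for $\sigma\le s_j$, the error term in (5.5) is $O^*(s_j^{1.9})$ by (5.6). It is therefore at most $s_j^{1.65}\le\mu_{j+1}$.

By (4.1), we may take $\sigma=\max\{0,s-s_{j+1}+\mu_j\}$, which gives $X_{k+1}\le s_{j+1}r$. Repeating this with $j+1$ gives $X_{k+2}\le s_{j+2}r$. Finally, $s_{j+1}>r_{n+1}$ by (5.6), so $s_{j+2}\le s_{j+1}^{1+\varepsilon}$. This proves (5.7).

In both cases $X_{k+2}\le\xi^{\varepsilon/2}E_k$, and $\xi^{\varepsilon/2}$ decays faster than every power of $1/n$. Together with (5.6) and $L_{k+2}\le qE_k$, this yields
$$E_{k+2}\le qE_k,\qquad\text{and hence}\qquad\|u^k-u^{k_1}\|=O^*(E_k).\tag{5.8}$$

*Step 4: superlinear decrease on the interval.* Put $a_i=|z_i^{k_1}|$ for $i\in I_0\setminus J$. Apply (5.1) at $u^k$, with the normals of Step 3, to the vector $u^{k+1}-u^{k_1}$. We have
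$$z_i'(u^k)(u^{k+1}-u^{k_1})=y_i^k-z_i^{k_1}+O^*(E_k^2).$$
The quantities $|\langle\nu_i,y_i^k-z_i^{k_1}\rangle|$ are bounded as follows.

- For $i\in J$, expand $\Lambda(z_i^{k+1})$ and $\Lambda(z_i^{k_1})$ about $z_i^k$ and subtract. This gives $O^*(X_{k+1}+E_k^2/r)$. The remainder for an increment $h$ is $O^*(|h|^2/r)$, by the derivative bounds if $|h|\le r/4$ and by Lipschitz continuity otherwise.
- For $i\notin I_0$, (5.3) gives $O^*(L_{k_1}+E_k^2)$.
- For $i\in I_0\setminus J$, the bound is $O^*(L_{k_1}+f+\min\{a_i,E_k^2/a_i\})$, where the minimum is zero if $a_i=0$.

To verify the last bound when $|z_i^k|<f$, note that the quantity is at most $a_i+O(f)$, and $a_i=O^*(E_k)$. When $|z_i^k|\ge f$, use Lemma 4.2(b) with $D=0$ and the estimate
$$|\langle\varphi_n'(z),z'\rangle-\varphi_n(z')|=O^*\big(\min\{|z'|,\,|z-z'|^2/|z'|\}\big).$$
This estimate follows from Euler's identity and Taylor's formula if $|z-z'|\le|z'|/2$, and from the gradient bound otherwise.

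Since $L_{k+1}\le L_{k_1}+O(\|u^{k+1}-u^{k_1}\|)$, we conclude that
$$E_{k+1}=O^*\Big(E_{k_1}+X_{k+1}+E_k^2/r+\max_{i\in I_0\setminus J}\min\{a_i,E_k^2/a_i\}\Big).$$
Apply this with $k+1$ in place of $k$, and use (5.7). For $k\le k_1-n^2$, the term $E_{k_1}$ is absorbed into the left side by (5.8).

Let $\mathcal A$ consist of $r$ and the nonzero $a_i$, so that $|\mathcal A|\le p_0$. For some fixed power $T\ge n$ of $n$, we have obtained
$$E_{k+2}\le T\max_{a\in\mathcal A}\min\{a,\,E_k(E_k/a)^\varepsilon\},\qquad k_0\le k\le k_1-n^2.\tag{5.9}$$

Discard those $k$ for which $\log E_k$ or $\log E_{k+2}$ is within $2\varepsilon^{-1}\log T$ of $\log a$ for some $a\in\mathcal A$. By (5.8), there are $O^*(1)$ of them. To each remaining $k$ assign an $a$ attaining the maximum in (5.9).

If $a\le E_k$, then $E_{k+2}\le Ta$. Since $k$ was not discarded, $E_{k+2}<a$. By monotonicity this happens at most twice for each $a$.

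If $a>E_k$, then
$$\log(a/E_{k+2})\ge(1+\varepsilon)\log(a/E_k)-\log T\ge(1+\varepsilon/2)\log(a/E_k).$$
The quantity $\log(a/E_k)$ is nondecreasing in $k$. At these iterations it lies between $1$ and $\exp2^{n+1}$, by (5.6). So this case occurs at most an absolute constant times $2^n/\varepsilon$ times for each $a$.

For large $n$, therefore, $k_1-k_0$ is at most an absolute constant times $p_02^n/\varepsilon$. By Step 2, all indices become low within an absolute constant times $p_0^22^n/\varepsilon$ steps.

*Step 5: passage to the next layer.* All indices now stay low. Put $\eta_k=\|u^k-\bar u\|$, which is $O(nr)$ by (5.2). Apply (5.1) to $u^{k+1}-\bar u$, and use Lemma 4.2(c) and (5.3). This gives
$$\eta_{k+1}=O\big(\eta_k^2+nr_{n+1}+n^{-2}\min\{\eta_k,f\}\big).$$
The last term is absent if $\eta_k\le e^{-n^4}f/n$.

While $\eta_k>f$, we have $\eta_{k+1}\le\max\{\eta_k^{3/2},f\}$, so $\eta_k\le f$ after at most $3\cdot2^n$ steps. The error is then at least halved at each step until it falls below $e^{-n^4}f/n$, which takes $O(n^4)$ steps. One more step gives an error $O(nr_{n+1})$, which is at most $(n+1)^2r_{n+1}$. □

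*Proof of Theorems 2.1 and 2.2*
Only the existence assertions remain. If $p_0=0$, then $\Phi'(\bar u)$ is nonsingular and convergence is quadratic, which gives the bound in (i) whenever (ii) holds.

Let $p_0\ge1$ and $\|u^0-\bar u\|\le r_{n_1}$ with $n_1$ large. Repeated application of Lemma 5.1 divides the iterations into stages $n=n_1,n_1+1,\ldots$. Since $\{\varepsilon_n\}$ is nonincreasing, every iteration $k$ of stage $n$ satisfies
$$n-n_1\le k\le2C_0p_0^22^n/\varepsilon_n,\qquad\log(1/\|u^k-\bar u\|)\ge\exp2^{n-1}.\tag{5.10}$$

For Theorem 2.2, take $\varepsilon_n=1/(100m)$. Then $\psi\in C^m$ by Lemma 4.1, and (5.10) gives an R-order of at least $\exp(1/(400C_0mp_0^2))$.

For Theorem 2.1, assume (ii), and put
$$\delta_n=\sup_{k\ge n/2}\frac{\log\lambda_k}k,\qquad\varepsilon_n=\max\{1/n,\sqrt{\delta_n}\}.$$
These sequences are nonincreasing and tend to zero, so $\psi\in C^\infty$ by Lemma 4.1. For large $n$ and every $k$ in stage $n$,
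$$\log\lambda_k\le\delta_nk\le2C_0p_0^2\sqrt{\delta_n}\,2^n\le2^{n-1}.$$
By (5.10), $\|u^k-\bar u\|\le\exp(-\lambda_k)$. □

## 6. CONCLUDING REMARKS

At a degenerate solution, a complementarity function with a Lipschitzian gradient forces a singular Jacobian and a worst one-step factor of at least $1/2$. Under (A), it does not force linear convergence of Newton sequences. Infinitely smooth functions can guarantee exactly the rates $\exp(-\lambda_k)$ with subexponential $\lambda_k$, and finitely smooth ones can guarantee an R-order greater than one.

These are existence results. The scales $r_n$ are far below floating-point precision, and we do not propose (4.2) as a practical replacement for the methods tested in [8]. It remains open whether the dependence on $p_0$ in Theorem 2.2 can be removed, and what the exact optimal R-order is for a given $m$.
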